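# Blow up from almost every initialization in the training of artificial neural networks with operator monotone target functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which target functions the gradient flow of a shallow artificial neural network (ANN) with one input blows up at every width, for every input distribution, and from almost every initialization. For a family of activation functions containing the arctangent and the inverse square root unit, we prove that this happens for the step function and for every non-constant operator monotone function. The input distribution only has to charge sufficiently many points. For these targets all critical points of the risk are strict saddle points at which every weight vanishes. We also identify the infimum of the risk for operator monotone targets. For the arctangent it is an error of rational approximation, and this leads to a characterization of operator monotonicity. For power functions we answer the question completely: with the arctangent, the target $x^p$ forces blow up if and only if $0<|p|\le1$.

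## 1 Introduction

Convergence proofs for gradient methods in the training of artificial neural networks (ANNs) usually need the parameters to stay bounded. Gallon, Jentzen, and Lindner [9] showed that this can fail. For the ReLU activation and a step target, they proved that every gradient flow (GF) with sufficiently small initial risk diverges. For several smooth activations, including the arctangent and the inverse square root unit, they proved that the targets $x$ and $x^2$ admit no global minimum point. This gives divergence of those trajectories whose risk is known to approach the infimum.

Both statements contain a hypothesis on the trajectory. In this article we ask *when the target function alone forces blow up*, whatever the width, the input distribution, and (up to a null set) the initialization. The three targets above turn out to behave differently. For the activations just named, the step function and $x$ force blow up, and $x^2$ does not. The property which separates $x$ from $x^2$ is operator monotonicity.

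We fix $n\in\{2,3,\dots\}$, $\xi\in(0,\infty)$, a bounded open interval $I$, and the activation function
$$A(x)=\int_0^x(1+\xi s^2)^{-n/2}\,ds .$$
For $n=2$, $\xi=1$ this is the arctangent. For $n=3$ it is the inverse square root unit $x(1+\xi x^2)^{-1/2}$. For a width $h\in\mathbb N$, a Borel probability measure $\mu$ on $I$, a target $f\in L^2(\mu)$, and $\theta=(w,b,v,c)\in\mathbb R^{3h+1}$, the realization function and the risk are
$$\mathcal N^\theta(x)=c+\sum_{j=1}^h v_jA(w_jx+b_j),\qquad \mathcal L(\theta)=\int_I(\mathcal N^\theta-f)^2\,d\mu .$$
A GF trajectory is a solution of $\dot\Theta_t=-\nabla\mathcal L(\Theta_t)$. It *blows up* if $\lim_{t\to\infty}\|\Theta_t\|=\infty$.

Let $\iota\colon I\to(-1,1)$ be the increasing affine bijection. Let $\mathcal P_n$ be the convex cone of all functions
$$g(x)=c+\int_{[-1,1]}e_\tau(\iota(x))\,\varrho(d\tau),\qquad e_\tau(x)=\int_0^x(1-\tau s)^{-n}\,ds, \tag{1.1}$$
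where $c\in\mathbb R$ and $\varrho$ is a finite positive measure.

Recall that $g$ is *operator monotone* if $X\le Y$ implies $g(X)\le g(Y)$ for all Hermitian matrices with spectra in $I$. By Löwner's theorem [3, Chapter V], this holds if and only if $g\in\mathcal P_2$. It also holds if and only if $g$ continues holomorphically from $I$ to the upper half-plane with non-negative imaginary part. Examples are $x$, $\sqrt x$, $\log x$, $-1/x$, and $\tan x$ on their natural intervals. The identity $(1-\tau x)^{-n}=n\int_0^1s^{n-1}(1-s\tau x)^{-n-1}ds$ shows that $\mathcal P_2\subseteq\mathcal P_3\subseteq\cdots$.

### 1.1 Blow up from almost every initialization

Our first result determines all critical points. It covers both true and empirical risks.

**Theorem 1.1.** *Let $h\in\mathbb N$, let $\mu$ be a probability measure on $I$ which is not concentrated on $2h+1$ or fewer points, and let $f\in L^2(\mu)$ satisfy $\operatorname{Var}_\mu(f)>0$. Assume that $f\in\mathcal P_n$, or $-f\in\mathcal P_n$, or $f=\mathbb 1_{(\zeta,\infty)}$ for some $\zeta\in I$. Then*

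1. *$\nabla\mathcal L(\theta)=0$ if and only if $w=v=0$ and $c=\int f\,d\mu$, and the Hessian has a negative eigenvalue at each of these points,*
2. *every GF trajectory with $\mathcal L(\Theta_0)<\operatorname{Var}_\mu(f)$ blows up,*
3. *the GF trajectory blows up for Lebesgue almost every $\Theta_0\in\mathbb R^{3h+1}$, and*
4. *every gradient descent (GD) sequence $\Theta_{m+1}=\Theta_m-\gamma_m\nabla\mathcal L(\Theta_m)$ with $0\le\gamma_m\to0$, $\sum_m\gamma_m=\infty$, and $\liminf_m\mathcal L(\Theta_m)<\operatorname{Var}_\mu(f)$ is unbounded.*

The threshold in item 2 is the risk of the best constant function, and item 1 shows that it is optimal. Theorem 1.1 is proved in Subsection 2.5 by comparing two counts. At a critical point with $k\ge1$ distinct active neurons the residual changes sign at least $2k+2$ times. For the above targets it can change sign at most $2k+1$ times.

### 1.2 Degeneration to rational functions

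Next we describe what nearly optimal ANNs look like. We call $\mu$ *regular* if it has a Lebesgue density on $I$ which is bounded and bounded away from zero. Let $\mathcal R_{n,h}$ be the set of functions (1.1) for which $\varrho$ is concentrated on at most $h$ points of $(-1,1)$. Distances are taken in $L^2(\mu)$.

**Theorem 1.2.** *Let $h\in\mathbb N$, let $\mu$ be regular, and let $f\in\mathcal P_n\cap L^2(\mu)$. Then it holds for all $\theta\in\mathbb R^{3h+1}$ that*
$$\inf\mathcal L=\operatorname{dist}(f,\mathcal R_{n,h})^2\qquad\text{and}\qquad \operatorname{dist}(\mathcal N^\theta,\mathcal R_{n,h})^2\le\mathcal L(\theta)-\inf\mathcal L .$$

For $n=2$ we have $e_\tau(x)=x/(1-\tau x)$. Hence $\mathcal R_{2,h}$ is contained in the set $\operatorname{Rat}_h$ of quotients of real polynomials of degree at most $h$. So for these targets the $3h+1$ parameters of an arctangent ANN achieve no more than the $2h+1$ parameters of a rational function. This property characterizes operator monotonicity.

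**Theorem 1.3.** *Let $A=\arctan$ and let $f\colon I\to\mathbb R$ be bounded and real analytic. Then the following two statements are equivalent:*

1. *One of the functions $f$ and $-f$ is operator monotone.*
2. *For all $h\in\mathbb N$ and all regular $\mu$ it holds that $\inf\mathcal L\ge\inf_{R\in\operatorname{Rat}_h}\int(R-f)^2\,d\mu$.*

Theorems 1.2 and 1.3 are proved in Subsections 3.1 and 3.2.

### 1.3 The exact range of power functions

**Theorem 1.4.** *Assume $\overline I\subseteq(0,\infty)$, let $h\in\mathbb N$, $p\in\mathbb R\setminus\{0\}$, and let $f(x)=x^p$. Then the following three statements are equivalent:*

1. *For every regular $\mu$ the GF trajectory blows up for almost every $\Theta_0$.*
2. *One of the functions $f$ and $-f$ belongs to $\mathcal P_n$.*
3. *It holds that $1-n\le p\le1$.*

*If they fail, then there is a regular $\mu$ with polynomial density for which the GF trajectory converges for all $\Theta_0$ in a non-empty open set.*

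For the arctangent, item 3 is the range $|p|\le1$ of the Löwner–Heinz inequality. The case $p=2$ shows that, at every width, a divergence theorem for $x^2$ with general input densities must restrict the initialization. Theorem 1.4 is proved in Subsection 4.2.

We do not prove that the risk of a diverging trajectory tends to the infimum. Outside the power functions we do not decide whether $\pm\mathcal P_n$ contains all continuous targets which force blow up. The logistic activation is not covered.

### 1.4 Literature overview

Non-existence of minimizers for ANNs is studied in [9, 15, 17], and divergence in classification problems in [16]. The result closest to Theorem 1.1 is due to Kranz, Gallon, Dereich, and Jentzen [13, Corollary 3.6]. They prove blow up for polynomial targets of degree at least two and a broad class of activations and architectures. They assume that the ANN is large enough and that the risk falls below a non-explicit threshold, and they report that their experiments do not need a good initialization. Theorem 1.1 needs neither assumption, and Theorem 1.4 shows that the second one cannot be dropped for $x^2$. Divergence from suitable regions of initial values for generic finite data is treated in [20], and directional convergence of diverging trajectories in [8].

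Critical points for affine targets have been classified for piecewise affine and low-degree polynomial activations in [5, 10]. In [7] suboptimal local minima for smooth activations are obtained by choosing the labels. In Theorem 1.4 the target is prescribed instead.

Our tools have classical origins. Sign change arguments for best approximation by positive sums are developed in [4, 12]. Zeros of combinations of Gaussians are counted with the heat equation in [11]. Lemma 2.2 is an auxiliary bound of the same type, based on axially symmetric potentials [19] and Davenport–Schinzel sequences [6]. The principle that interior critical points of a planar elliptic equation force boundary oscillation goes back to Radó; see [2]. To our knowledge, the link between critical points of ANNs and Löwner's class is new.

### 1.5 Structure of the article

Section 2 contains the two sign change estimates and the proof of Theorem 1.1. Section 3 treats rational approximation. Section 4 constructs convergent GF trajectories at every width.

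## 2 Blow up phenomena for step targets and operator monotone targets

The upper bound for sign changes is Corollary 2.3 and the lower bound is Proposition 2.7. Both follow from a maximum principle in the half-plane which parametrizes a single neuron. We combine them in Proposition 2.8.

### 2.1 Mathematical description of ANNs

**Setting 2.1.** Let $I=(-1,1)$, $\xi=1$, and $\mathbb H=\mathbb R\times(0,\infty)$. For $z=(q,y)\in\mathbb H$ let $\sigma_z(x)=A((x-q)/y)$, so that
$$\sigma_z'(x)=y^{n-1}\big((x-q)^2+y^2\big)^{-n/2}.$$
For $k\in\mathbb N$ let $\mathfrak N_k$ be the set of all functions $c+\sum_{j=1}^k\lambda_j\sigma_{z_j}$ with $c,\lambda_j\in\mathbb R$ and $z_j=(q_j,y_j)\in\mathbb H$. For $g\colon I\to\mathbb R$ let $Z(g)\in\mathbb N_0\cup\{\infty\}$ be the supremum of all $m$ for which there are $x_0<\dots<x_m$ in $I$ with $g(x_{i-1})g(x_i)<0$ for $1\le i\le m$.

General $I$ and $\xi$ reduce to this setting by an affine change of $x$ and an invertible linear change of $\theta$. This preserves critical points, the signature of the Hessian, and the condition $w=v=0$. Conclusions about GF and GD will be drawn in the original coordinates.

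Since $A$ is odd, we have for $w_j\ne0$ that
$$A(w_jx+b_j)=\operatorname{sgn}(w_j)\,\sigma_z(x),\qquad z=(-b_j/w_j,\ 1/|w_j|). \tag{2.1}$$
Thus $\mathfrak N_h$ is the set of realization functions of width $h$. We use two elementary facts: $Z(g)\le Z(g')+1$ for differentiable $g$, and $Z$ is lower semicontinuous under pointwise convergence.

### 2.2 Upper bounds for the number of sign changes

**Lemma 2.2.** *Assume Setting 2.1 and let $N\in\mathfrak N_k$, $g\in\mathcal P_n$. Then $Z(N')\le2k-2$ and $Z(N'-g')\le2k$.*

*Proof of Lemma 2.2.* Approximate $\varrho$ in (1.1) weakly by finitely supported measures on $(-1,1)\setminus\{0\}$. By lower semicontinuity we may then assume that
$$g'(x)=\sum_{i=1}^l\alpha_i|x-t_i|^{-n},\qquad \alpha_i>0,\quad|t_i|>1 .$$
The first assertion concerns the case $l=0$. After merging terms, $N$ has at most $k$ neurons, with distinct $z_j$ and $\lambda_j\neq0$.

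For $z=(q,y)$ and $X\in\mathbb R\times\mathbb R^{n+1}$ let $V_z(X)$ be the mean of $\|X-X'\|^{-n}$ over all $X'$ in the $n$-dimensional sphere $\{(q,Y):\|Y\|=y\}$. The function $V_z$ is harmonic in $\mathbb R^{n+2}$ off this sphere. The integral diverges on the sphere, so $V_z$ tends to $\infty$ there by Fatou's lemma. Let
$$W(X)=\sum_j\lambda_jy_j^{n-1}V_{z_j}(X)-\sum_i\alpha_i\|X-(t_i,0)\|^{-n}.$$
Then $W$ vanishes at infinity, and $W(x,0)=N'(x)-g'(x)$ for $x\in I$.

As $W(x,Y)$ depends only on $(x,\|Y\|)$, we regard $W$ as a continuous map $\overline{\mathbb H}\to[-\infty,\infty]$. Every connected component of $\{W\ne0\}\subseteq\overline{\mathbb H}$ contains some $z_j$ or some $(t_i,0)$. Otherwise the maximum principle on its preimage in $\mathbb R^{n+2}$ would give $W=0$ there.

Suppose that $N'-g'$ alternates in sign at $x_0<\dots<x_m$, where $m\ge1$. Label $x_i$ by the component containing $(x_i,0)$, but use one common label $*$ for all components which contain a point $(t_j,0)$. At most $k+1$ labels occur, and at most $k$ if $l=0$. Neighbouring labels differ, because $W<0$ on all components labelled $*$.

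Two paths in $\overline{\mathbb H}$ whose end points interlace on the real axis must meet. Hence there is no subsequence $D,D',D,D'$ of distinct labels other than $*$. There is also no subsequence $D,*,D$ with $D\ne *$, because the middle point is joined within its component to a point of the axis outside $[-1,1]$.

A word with $s$ letters, no equal neighbours, and no subsequence $D,D',D,D'$ has length at most $2s-1$. Indeed, some letter occurs only once: if there are repetitions, take a letter between two equal letters at minimal distance. Delete it, delete one of its neighbours if the two are equal, and use induction on $s$. This gives $m\le2k$, and $m\le2k-2$ if $l=0$. ∎

**Corollary 2.3.** *Assume Setting 2.1, let $N\in\mathfrak N_k$, and let $f\in\mathcal P_n$ or $f=\mathbb 1_{(\zeta,\infty)}$. Then $Z(N-f)\le2k+1$.*

*Proof of Corollary 2.3.* For $f\in\mathcal P_n$ this is immediate from Lemma 2.2. The step function is the pointwise limit, as $y\searrow0$, of
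$$f_y=\tfrac12+\sigma_{(\zeta+\sqrt y,\,y)}/(2A(\infty)).$$
Since $N-f_y\in\mathfrak N_{k+1}$, Lemma 2.2 gives $Z(N-f_y)\le2k+1$. ∎

**Lemma 2.4.** *Assume Setting 2.1. Then every element of $\mathfrak N_k\cap\mathcal P_n$ is constant. Moreover, under the assumptions of Theorem 1.1 it holds for all $\theta$ that $\mathcal L(\theta)>0$.*

*Proof of Lemma 2.4.* The derivative of an element of $\mathcal P_n$ continues holomorphically to the upper half-plane. Write a non-constant $N\in\mathfrak N_k$ with distinct $z_j$ and $\lambda_1\ne0$. Continue $N'$ along a path in the upper half-plane from $0$ to $q_1+\mathrm iy_1$ which avoids the other points $q_j+\mathrm iy_j$. The first summand is unbounded and the others are bounded. Hence $N\notin\mathcal P_n$.

Now suppose that $N\in\mathfrak N_h$ equals $f$ almost everywhere with respect to $\mu$. Then $N-f$ has at least $2h+2$ zeros. Between two points at which a non-constant analytic function takes the same value, its derivative changes sign. If $\pm f\in\mathcal P_n$, then $N-f\not\equiv0$ by the first part, so $Z(N'-f')\ge2h+1$. If $f$ is the step function, then $N$ is non-constant, and counting on each side of $\zeta$ gives $Z(N')\ge2h$. Both conclusions contradict Lemma 2.2. ∎

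### 2.3 Lower bounds for the number of sign changes

**Setting 2.5.** Assume Setting 2.1. Let $r\colon I\to\mathbb R$ be $\mu$-integrable, and assume that the signed measure $\nu=r\mu$ satisfies $\nu\ne0$ and $\nu(I)=0$. Let $U(x)=\nu((x,\infty))$ and
$$O_\pm=\{x\in\mathbb R:\ \pm U(x)>0\text{ and }\pm U(x-)>0\}.$$
The connected components of the open sets $O_+$ and $O_-$ are called *bumps*. Let $u(z)=\int\sigma_z\,d\nu$ for $z\in\mathbb H$.

**Lemma 2.6.** *Assume Setting 2.5. Then there are at least one and at most $Z(r)$ bumps.*

*Proof of Lemma 2.6.* The function $U$ is right-continuous, vanishes outside $I$, and is not identically zero. So a bump exists.

Let $(\alpha,\beta)$ be a component of $O_+$ and let $x\in(\alpha,\beta)$. Since $\alpha\notin O_+$, one of the sets $(\alpha,x]$ and $[\alpha,x]$ has negative $\nu$-measure. Since $\beta\notin O_+$, one of the sets $(x,\beta]$ and $(x,\beta)$ has positive $\nu$-measure. Hence there are $x'<x''$ in $[\alpha,\beta]\cap I$ with $r(x')r(x'')<0$. The same holds for components of $O_-$. Distinct bumps are disjoint, so listing these pairs from left to right proves the upper bound. ∎

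**Proposition 2.7.** *Assume Setting 2.5, let $k\in\mathbb N$, and assume that $u$ and $\nabla u$ vanish at distinct points $z_1,\dots,z_k\in\mathbb H$. Then $Z(r)\ge2k+2$.*

*Proof of Proposition 2.7.* We may assume $Z(r)<\infty$. Then the set $E$ of end points of bumps is finite. Since $(1+s^2)A''(s)+nsA'(s)=0$, each of the functions $(q,y)\mapsto\sigma_{(q,y)}(x)$ and $(q,y)\mapsto\sigma'_{(q,y)}(x)$ solves
$$\partial_q^2\phi+\partial_y^2\phi-\frac{n-2}{y}\,\partial_y\phi=0\qquad\text{in }\mathbb H. \tag{2.2}$$
So $u$ is a real analytic solution of (2.2), and the strong maximum principle applies to it. Integration by parts gives
$$u(q,y)=\int_I U(x)\,\sigma'_{(q,y)}(x)\,dx=\int_{\mathbb R}U(q+ys)A'(s)\,ds .$$
This formula has the following consequences.

- The function $u$ is bounded and tends to $0$ at infinity.
- If $x\in O_\pm$, then $\pm u>0$ on a half-disc around $(x,0)$. In particular $u\not\equiv0$.
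- If $x\notin O_+\cup O_-\cup E$, then $U(x)=U(x-)=0$, and so $u$ tends to $0$ at $(x,0)$.

We call the components of $\{u>0\}$ *positive domains*.

*Step 1: There are at least $k+1$ positive domains.* The lowest non-zero homogeneous Taylor term of $u$ at $z_j$ has a degree $d\ge2$, and it is harmonic by (2.2). In polar coordinates it is thus a positive multiple of $\rho^d\cos(d(\varphi-\varphi_0))$. Hence four short open segments emanate from $z_j$ on which $u$ has, in cyclic order, the signs $+,-,+,-$.

Form a multigraph whose vertices are the positive domains. Its $j$-th edge joins the domains containing the two positive segments at $z_j$. If there were at most $k$ vertices, there would be a cycle, possibly a loop. Take a shortest one. In each of its vertices, join the two relevant segments, shortened if necessary, to a simple polygonal arc. These arcs and the corresponding points $z_j$ form a simple closed polygon $\Gamma\subseteq\mathbb H$ on which $u\ge0$.

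At a point $z_j\in\Gamma$ the two negative segments lie on different sides of $\Gamma$. Thus $u<0$ somewhere inside $\Gamma$, which contradicts the minimum principle.

*Step 2: There are at least as many components of $O_+$ as positive domains.* Let $J$ be a component of $O_+$. As $J$ is connected, the half-discs around its points lie in a single positive domain $D(J)$. Suppose that some positive domain $D$ is not of this form. Then $u$ tends to $0$ at every boundary point of $D$ outside $E\times\{0\}$. Let
$$B(z)=\sum_{e\in E}\int_{e-1}^{e+1}|x-e|^{-1/2}\,\sigma_z'(x)\,dx .$$
This is a positive solution of (2.2). The substitution $x=q+ys$ and Fatou's lemma show that $B$ tends to $\infty$ at each point of $E\times\{0\}$. The maximum principle gives $u\le\varepsilon B$ on $D$ for every $\varepsilon>0$, which contradicts $u>0$ on $D$.

Steps 1 and 2, applied to $r$ and to $-r$, yield at least $2k+2$ bumps. Lemma 2.6 now gives the assertion. ∎

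### 2.4 Critical points of the risk function

The function $A$ extends holomorphically to a strip around $\mathbb R$, and $I$ is bounded. Hence $\mathcal L$ is real analytic, and we may differentiate under the integral.

**Proposition 2.8.** *Under the assumptions of Theorem 1.1, item 1 of that theorem holds.*

*Proof of Proposition 2.8.* We may assume Setting 2.1. Replacing $(f,v,c)$ by $(-f,-v,-c)$ if necessary, we may also assume that $f$ is in $\mathcal P_n$ or is the step function.

Let $\nabla\mathcal L(\theta)=0$ and $r=\mathcal N^\theta-f$. Lemma 2.4 and $\partial_c\mathcal L(\theta)=0$ place us in Setting 2.5. Let $z_1,\dots,z_k$ be the distinct points which (2.1) assigns to the neurons with $v_jw_j\ne0$. The equations $\partial_{v_j}\mathcal L=0$ show that $u$ vanishes at these points. The map $(w_j,b_j)\mapsto z$ is a local diffeomorphism, so the equations $\partial_{w_j}\mathcal L=\partial_{b_j}\mathcal L=0$ show that $\nabla u$ vanishes there too.

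If $k\ge1$, then $\mathcal N^\theta\in\mathfrak N_k$, and Proposition 2.7 and Corollary 2.3 give
$$2k+2\le Z(r)\le2k+1.$$
Hence $k=0$, and $\mathcal N^\theta$ is the constant $\int f\,d\mu$.

The function $f$ is non-decreasing and has positive variance. So for every bounded strictly increasing $\phi$ we have
$$\int\phi\,r\,d\mu=-\frac12\iint(\phi(x)-\phi(x'))(f(x)-f(x'))\,\mu(dx)\,\mu(dx')<0. \tag{2.3}$$
Thus $\partial_{v_j}\mathcal L=0$ forces $w_j=0$. Then $0=\partial_{w_j}\mathcal L=2v_jA'(b_j)\int xr\,d\mu$ forces $v_j=0$.

Conversely, all partial derivatives vanish if $w=v=0$ and $c=\int f\,d\mu$. At such a point $\partial_{w_1}^2\mathcal L=0$, while $\partial_{v_1}\partial_{w_1}\mathcal L=2A'(b_1)\int xr\,d\mu\neq0$ by (2.3). The Hessian therefore has a negative principal minor of order two, and hence a negative eigenvalue. ∎

### 2.5 Divergence of GFs and GD

**Lemma 2.9.** *Let $L\colon\mathbb R^d\to[0,\infty)$ be real analytic. Then each GF trajectory of $L$ exists for all $t\ge0$ and either blows up or converges to a critical point. The initial values of those trajectories which converge to a point where the Hessian has a negative eigenvalue form a null set.*

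*Proof of Lemma 2.9.* Global existence follows from $\|\Theta_t\|\le\|\Theta_0\|+(tL(\Theta_0))^{1/2}$; see [9, Subsection 2.8]. The dichotomy is Łojasiewicz's theorem; see [1, Theorem 2.2].

By [14, Theorem 2], if a $C^1$ map has an everywhere invertible Jacobian, then only a null set of its orbits converge to fixed points at which the Jacobian has an eigenvalue of modulus greater than one. Apply this to the time-one map of the flow, whose Jacobian at a critical point is $\exp(-\nabla^2L)$. ∎

*Proof of Theorem 1.1.* Item 1 is Proposition 2.8. It shows that $\operatorname{Var}_\mu(f)$ is the only critical value. Since the risk does not increase along GF trajectories, items 2 and 3 follow from Lemma 2.9.

Suppose that the sequence in item 4 stays in a closed ball. There $\nabla\mathcal L$ is Lipschitz continuous, so for large $m$ we have
$$\mathcal L(\Theta_{m+1})\le\mathcal L(\Theta_m)-\tfrac12\gamma_m\|\nabla\mathcal L(\Theta_m)\|^2.$$
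Hence the risks converge and $\liminf_m\|\nabla\mathcal L(\Theta_m)\|=0$. Some accumulation point is then critical, so the risks converge to $\operatorname{Var}_\mu(f)$. This is a contradiction. ∎

## 3 Degeneration of ANNs to rational functions

In Proposition 3.2 we show that the metric projection onto $\mathcal P_n$ maps ANNs of width $h$ into $\mathcal R_{n,h}$. This implies Theorem 1.2. The converse in Theorem 1.3 follows from a perturbation of a Padé approximant.

### 3.1 Projections of realization functions

We need a classical form of Descartes' rule of signs (cf. [12]).

**Lemma 3.1.** *Let $U\in C([-1,1],\mathbb R)$ satisfy $U\not\equiv0$. Then $\phi(\tau)=\int_{-1}^1U(x)(1-\tau x)^{-n}dx$ has at most $Z(U)$ zeros in $(-1,1)$, counted with multiplicity.*

*Proof of Lemma 3.1.* We use induction on $Z(U)<\infty$, for all $n$ at once. The case $Z(U)=0$ is clear. Otherwise choose a point $x_0$ which separates two consecutive sign intervals of $U$. Then $(x-x_0)U(x)$ has $Z(U)-1$ sign changes, and
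$$\frac{d}{d\tau}\big[(1-\tau x_0)^n\phi(\tau)\big]=n(1-\tau x_0)^{n-1}\int_{-1}^1(x-x_0)U(x)(1-\tau x)^{-n-1}dx .$$
Rolle's theorem completes the induction step. ∎

**Proposition 3.2.** *Assume Setting 2.1 and let $\mu$ be regular. Then $\mathcal P_n\cap L^2(\mu)$ is closed in $L^2(\mu)$, and the metric projection onto it maps $\mathfrak N_h$ into $\mathcal R_{n,h}$.*

*Proof of Proposition 3.2.* Let $g_i\in\mathcal P_n$, with data $(c_i,\varrho_i)$ in (1.1), converge in $L^2(\mu)$. The variances are bounded and $g_i'\ge2^{-n}\varrho_i([-1,1])$, so the masses of the $\varrho_i$ are bounded. Along a subsequence $\varrho_i$ converges weakly and $g_i$ converges almost everywhere. Then $c_i$ converges too, and the limit has the form (1.1). This proves closedness.

Let $R$, with data $(c,\varrho)$, be the projection of $N\in\mathfrak N_h$, and let $r=N-R$. If $r=0$, then $R$ is constant by Lemma 2.4. So let $r\neq0$. Since we project onto a convex cone,
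$$\langle r,R\rangle=0\qquad\text{and}\qquad\langle r,g\rangle\le0\quad\text{for all }g\in\mathcal P_n\cap L^2(\mu). \tag{3.1}$$
In particular $\langle r,1\rangle=0$, so Setting 2.5 applies.

Every $e_\tau(x)$ has the sign of $x$, and therefore $\int|e_\tau|\,\varrho(d\tau)=|R-c|\in L^2(\mu)$. As $e_{\pm1}\notin L^2(\mu)$, the measure $\varrho$ has no atoms at $\pm1$. For $\tau\in(-1,1)$ let
$$\phi(\tau)=\langle r,e_\tau\rangle=\int_{-1}^1U(x)(1-\tau x)^{-n}dx .$$
By (3.1) and Fubini's theorem, $\phi\le0$ and $\int\phi\,d\varrho=0$. Thus $\varrho$ is concentrated on the zeros of $\phi$, and each of these has multiplicity at least two.

The function $U$ is continuous, so Lemma 2.6 and Corollary 2.3 give $Z(U)\le Z(r)-1\le2h$. By Lemma 3.1, $\phi$ has at most $h$ distinct zeros. ∎

*Proof of Theorem 1.2.* We may assume Setting 2.1. Let $R\in\mathcal R_{n,h}$ be the projection of $\mathcal N^\theta$. By (3.1),
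$$\mathcal L(\theta)\ge\|\mathcal N^\theta-R\|^2+\|R-f\|^2\ge\operatorname{dist}(\mathcal N^\theta,\mathcal R_{n,h})^2+\operatorname{dist}(f,\mathcal R_{n,h})^2 .$$
It remains to show that $\mathcal R_{n,h}$ lies in the closure of $\mathfrak N_h$. For $\eta>0$ the function
$$e_{\tau,\eta}(x)=\int_0^x\big((1-\tau s)^2+\eta s^2\big)^{-n/2}ds \tag{3.2}$$
belongs to $\mathfrak N_1$, because the quadratic polynomial in the integrand has non-real zeros. For $|\tau|<1$ it converges uniformly on $I$ to $e_\tau$ as $\eta\searrow0$. ∎

### 3.2 A characterization of operator monotone functions

*Proof of Theorem 1.3.* Theorem 1.2 shows that item 1 implies item 2. Assume that item 1 fails. Then $f$ is not constant.

*Step 1: A Padé approximant.* Let $m_l=f^{(l+1)}/(l+1)!$ and $H_k=\det(m_{i+j})_{0\le i,j<k}$. These functions are analytic. So there is a point of $I$ at which every $H_k\not\equiv0$ is non-zero. After a translation and a change of the sign of $f$, this point is $0$ and $H_1(0)>0$.

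The function $f$ cannot agree near $0$ with $f(0)+\int\frac{x}{1-\tau x}\varrho(d\tau)$ for a compactly supported measure $\varrho\ge0$ on $\mathbb R$. Indeed, by the identity theorem this expression would continue $f$ from all of $I$ to the upper half-plane, with non-negative imaginary part. Then $f$ would be operator monotone.

If all $H_k(0)$ were positive, Hamburger's theorem [18] would give a measure $\varrho\ge0$ with moments $m_l(0)$. Its support would be compact, because these moments grow at most exponentially. This was just excluded. Hence there is $k\ge1$ with $H_1(0),\dots,H_k(0)>0\ge H_{k+1}(0)$.

Gauss quadrature [18] provides distinct $\tau_1,\dots,\tau_k\in\mathbb R$ and $\lambda_1,\dots,\lambda_k>0$ such that $\sum_j\lambda_j\tau_j^l=m_l(0)$ for $l<2k$ and
$$\kappa:=\sum_j\lambda_j\tau_j^{2k}-m_{2k}(0)=-H_{k+1}(0)/H_k(0).$$
So $R_*(x)=f(0)+\sum_j\lambda_jx/(1-\tau_jx)$ has exact degree $k$ and satisfies
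$$R_*(x)-f(x)=\kappa x^{2k+1}+O(x^{2k+2}).$$

Suppose that $\kappa=0$. Then $H_{k+1}\equiv0$. Since $H_k(0)\neq0$, this is near $0$ an explicit differential equation of order $2k+1$ for $f$. The Hankel matrices of $R_*$ have rank at most $k$ at every point, so $R_*$ solves the same equation with the same initial values. Then $f=R_*$ near $0$, which was excluded. Hence $\kappa>0$.

*Step 2: An ANN with a smaller leading error.* Consider $N=c+\sum_j\tilde\lambda_je_{\tilde\tau_j,\eta}$, with $e_{\tau,\eta}$ from (3.2). Near $x=0$ this is analytic in $x$ and all parameters, including at $\eta=0$. Its Taylor coefficient of $x^{l+1}$ is
$$\sum_j\tilde\lambda_j\Big(\tau^l-\frac\eta6\,\frac{d^2}{d\tau^2}\tau^l\Big)\Big|_{\tau=\tilde\tau_j}+O(\eta^2). \tag{3.3}$$
At $(\tilde\lambda,\tilde\tau,\eta)=(\lambda,\tau,0)$, the map from $(c,\tilde\lambda,\tilde\tau)$ to the Taylor polynomial of degree $2k$ has an invertible Jacobian of confluent Vandermonde type. By the implicit function theorem, for small $\eta$ we can keep this Taylor polynomial equal to that of $f$, with $(\tilde\lambda,\tilde\tau)=(\lambda,\tau)+O(\eta)$.

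Let $\pi(\tau)=\prod_j(\tau-\tau_j)$. Take the linear combination of the expressions (3.3), $0\le l\le2k$, given by the coefficients of $\pi^2$. It shows that the coefficient of $x^{2k+1}$ in $N-f$ is
$$\kappa_\eta=\kappa-\frac\eta3\sum_j\lambda_j\pi'(\tau_j)^2+O(\eta^2).$$
Fix $\eta>0$ so small that $0<\kappa_\eta<\kappa$ and the Jacobian is still invertible.

Let $J_\delta=(-\delta,\delta)$, let $\Lambda$ be the monic Legendre polynomial of degree $2k+1$, and let $a_\delta=\delta^{2k+3/2}\|\Lambda\|_{L^2(-1,1)}$. A further change of $(c,\tilde\lambda,\tilde\tau)$ of size $O(\delta)$ gives an ANN $N_\delta$ of width $k$ whose Taylor polynomial of degree $2k$ is that of $f(x)+\kappa_\eta\delta^{2k+1}\Lambda(x/\delta)$. Taylor's theorem yields
$$\|N_\delta-f\|_{L^2(J_\delta)}=(\kappa_\eta+o(1))\,a_\delta\qquad(\delta\searrow0). \tag{3.4}$$

*Step 3: A lower bound for rational functions.* Let $R_\delta=P_\delta/Q_\delta\in\operatorname{Rat}_k$ satisfy $\|R_\delta-f\|_{L^2(J_\delta)}=O(a_\delta)$. Normalize the coefficient vector of $Q_\delta$ to length one. The derivative of order $2k+1$ of $Q_\delta f-P_\delta$ is bounded near $0$, uniformly in $\delta$. So the Taylor polynomial of degree $2k$ of this function has norm $O(a_\delta)$ in $L^2(J_\delta)$. By scaling, its coefficients are $O(\delta)$.

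Hence $P_\delta$ is bounded, and every limit $(P,Q)$ satisfies $QR_*-P=O(x^{2k+1})$. Comparing degrees gives $P/Q=R_*$. As $R_*$ has exact degree $k$, the polynomials $P$ and $Q$ are coprime, so $Q(0)\ne0$. Thus $R_\delta\to R_*$ uniformly on a complex neighbourhood of $0$.

On $J_\delta$ the function $R_\delta-f$ therefore differs from a polynomial of degree $2k+1$ with leading coefficient $\kappa$ by $o(\delta^{2k+1})$. Since $\Lambda$ has the least $L^2$ norm among monic polynomials of its degree,
$$\inf_{R\in\operatorname{Rat}_k}\|R-f\|_{L^2(J_\delta)}\ge(\kappa-o(1))\,a_\delta .$$
By (3.4) we can fix $\delta$ such that this infimum exceeds $\|N_\delta-f\|_{L^2(J_\delta)}$. For small $\varepsilon>0$, item 2 then fails for $h=k$ and the density proportional to $\mathbb 1_{J_\delta}+\varepsilon$. ∎

## 4 Convergent GFs at every width

We call a non-empty compact set $K\subseteq\mathbb R^d$ a *trap* for a continuous function $\Phi$ if $\min_K\Phi<\min_{\partial K}\Phi$. A trap persists under perturbations of $\Phi$ which are uniformly small on $K$. In Lemma 4.2 we build a trap for a model problem in which one neuron is replaced by a cubic polynomial. In Proposition 4.3 we obtain this model as a scaling limit of the risk.

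### 4.1 A model problem

**Setting 4.1.** Let $\xi=1$, $m\in\mathbb N_0$, $S=\frac12+A/(2A(\infty))$, and $\omega(X)=X(X+1)(X+2)(X+3)$. Let $\vartheta=(P,\lambda,s,y)$ range over the real polynomials $P$ of degree at most three, $\lambda,s\in\mathbb R^m$, and $y\in[0,\infty)^m$. Let
$$r_\vartheta(X)=P(X)-\omega(X)+\sum_{j=1}^m\lambda_j\,S\Big(s_j+\frac{X-(2j-1)}{y_j}\Big).$$
For $y_j=0$ the last factor is defined as its limit. It equals $0$, $S(s_j)$, or $1$ according as $X$ is less than, equal to, or greater than $2j-1$. For fixed $X$ the map $\vartheta\mapsto r_\vartheta(X)$ is continuous.

**Lemma 4.2.** *Assume Setting 4.1. Then there is a finite sum $\Phi(\vartheta)=\sum_i\alpha_ir_\vartheta(X_i)^2$, with $\alpha_i>0$ and $X_i\in\mathbb R$, which has a trap in the open subset $\{y_1,\dots,y_m>0\}$ of $\mathbb R^{3m+4}$.*

*Proof of Lemma 4.2.* For $m=0$ take $\Phi=\sum_{i=-3}^0P(i)^2$. Let $m\ge1$. We first find a constrained minimum at which all neurons are sharp steps. We then add data points which make sharp steps unfavourable.

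*Step 1: A constrained minimum.* Let $\pi_j$ be the cubic polynomial which interpolates $(2j-1-X)^{1-n}$ at $X=-3,-2,-1,0$. This function has a positive third derivative on $[-3,0]$, so $\pi_j$ has a positive leading coefficient. We can therefore fix $T>2m$ such that for all $j$
$$d_j:=\pi_j(T+1)-\pi_j(T)-(T-2j+1)^{1-n}+(T-2j+2)^{1-n}>0 .$$
Let $t_i=i$ for $-3\le i\le2m-1$ and let $t_{2m}=T$. Call $\vartheta$ *feasible* if $r_\vartheta(t_i)=0$ for all $i$.

Since $\omega$ is strictly increasing on $[0,\infty)$, there is exactly one feasible point $\vartheta^*$ with $y=0$. It is given by
$$P^*=0,\qquad\lambda_j^*=\omega(t_{2j})-\omega(t_{2j-2})>0,\qquad\lambda_j^*S(s_j^*)=\omega(t_{2j-1})-\omega(t_{2j-2}).$$

There is $C>0$ such that $S(-x)=1-S(x)=(C+o(1))x^{1-n}$ as $x\to\infty$. For feasible $\vartheta\to\vartheta^*$, the conditions at $-3,\dots,0$ thus give
$$P=-C\sum_j\lambda_jy_j^{n-1}(\pi_j+o(1)).$$
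Together with $r_\vartheta(T)=0$ this yields
$$-r_\vartheta(T+1)=\omega(T+1)-\omega(T)+C\sum_j\lambda_jy_j^{n-1}(d_j+o(1)).$$
Hence $\vartheta^*$ is a strict local minimum point of $r_\vartheta(T+1)^2$ on the feasible set. Let $\ell=r_{\vartheta^*}(T+1)^2$.

*Step 2: Moving the minimum away from the faces $y_j=0$.* On the face $y_j=0$, the value $r_\vartheta(2j-1+\varepsilon)$ tends to $\lambda_j^*(1-S(s_j^*))>0$ as $\vartheta\to\vartheta^*$ and $\varepsilon\searrow0$.

Let $K$ be the intersection of $\{y_1,\dots,y_m\ge0\}$ with a closed ball around $\vartheta^*$, and let $\Sigma$ be the part of $K$ on the bounding sphere. For a sufficiently small radius there is $\beta>0$ such that:

- $\vartheta^*$ is the only feasible point in $K$ with $r_\vartheta(T+1)^2\le\ell$;
- $r_\vartheta(2j-1+\varepsilon)^2\ge2\beta$ for all $j$, all $\vartheta\in K$ with $y_j=0$, and all small $\varepsilon>0$.

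Let $\Phi_M(\vartheta)=M\sum_ir_\vartheta(t_i)^2+r_\vartheta(T+1)^2$. As $M\to\infty$, the minimum of $\Phi_M$ over a compact set increases to the infimum of $r_\vartheta(T+1)^2$ over its feasible points. So we can fix $M$ with $\min_\Sigma\Phi_M>\ell$ and $\min_K\Phi_M\ge\ell-\beta$. For small $\varepsilon>0$ let
$$\Phi(\vartheta)=\Phi_M(\vartheta)+\sum_{j=1}^mr_\vartheta(2j-1+\varepsilon)^2 .$$
The boundary of $K$ consists of $\Sigma$ and the faces. Therefore
$$\min_{\partial K}\Phi\ge\min\{\min_\Sigma\Phi_M,\ \ell+\beta\}>\ell,$$
and this lower bound does not depend on $\varepsilon$.

Let $\vartheta_\varepsilon$ be $\vartheta^*$ with every $y_j$ replaced by $\sqrt\varepsilon$. As $\varepsilon\searrow0$ we have $r_{\vartheta_\varepsilon}(2j-1+\varepsilon)\to r_{\vartheta^*}(2j-1)=0$, and so $\Phi(\vartheta_\varepsilon)\to\ell$. Fix a small $\varepsilon$ and a number $\ell'$ with $\Phi(\vartheta_\varepsilon)<\ell'<\min_{\partial K}\Phi$. The compact set $\{\vartheta\in K:\Phi(\vartheta)\le\ell'\}$ lies in the interior of $K$, and $\Phi=\ell'$ on its boundary. It is the required trap. ∎

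### 4.2 Traps for the risk function

**Proposition 4.3.** *Let $h\in\mathbb N$, let $f\in C(\overline I,\mathbb R)$ be smooth near $x_*\in I$ with $f'(x_*)\ne0$, and assume that $F=|f'|^{-1/n}$ satisfies $F''(x_*)>0$ and $(F^2)'''(x_*)\ne0$. Then there is a regular $\mu$ with polynomial density for which the GF trajectory converges for all $\Theta_0$ in a non-empty open set.*

*Proof of Proposition 4.3.* It suffices to find a trap $K'$ for $\mathcal L$. Indeed, trajectories starting in the non-empty open set $\{\theta\in K':\mathcal L(\theta)<\min_{\partial K'}\mathcal L\}$ stay in $K'$, so they converge by Lemma 2.9. Invertible linear changes of $\theta$ preserve traps. We may therefore assume that $\xi=1$, $x_*=0$, and $f'(0)>0$.

The quadratic Taylor polynomial of $F^2$ is
$$Q(x)=(F(0)+F'(0)x)^2+F(0)F''(0)x^2.$$
It has non-real zeros. Hence $N_*(x)=f(0)+\int_0^xQ(s)^{-n/2}ds$ is the realization of a single neuron, whose inner weight we take positive. It has the same cubic Taylor polynomial as $f$. Since $(F^2)'''(0)\ne0=Q'''$, there is $\kappa\neq0$ with
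$$f(x)-N_*(x)=\kappa x^4+O(x^5).$$
The same construction realizes every nearby cubic Taylor polynomial by a single neuron. The four parameters depend smoothly and injectively on the polynomial.

Apply Lemma 4.2 with $m=h-1$. Let $K$ be the trap and let $O\subseteq\{y_1,\dots,y_m>0\}$ be a bounded open neighbourhood of $K$. For small $\delta>0$ and $\vartheta\in O$, let $N_{\delta,P}$ be the neuron whose cubic Taylor polynomial is that of $f(x)+\kappa\delta^4(P-\omega)(x/\delta)$. Its parameters differ from those of $N_*$ by $O(\delta)$. The polynomial $P-\omega$ has leading term $-X^4$, so Taylor's theorem gives
$$(N_{\delta,P}-f)(\delta X)=\kappa\delta^4\big(P(X)-\omega(X)+O(\delta)\big),$$
uniformly for $\vartheta\in O$ and bounded $X$.

Add to $N_{\delta,P}$ the $m$ neurons $\kappa\delta^4\lambda_jS\big(s_j+(x/\delta-2j+1)/y_j\big)$, and let $\Xi_\delta(\vartheta)\in\mathbb R^{3h+1}$ be the resulting parameter vector. The map $\Xi_\delta$ is continuous and injective, and $3m+4=3h+1$. By invariance of domain it is a homeomorphism of $O$ onto an open set. Moreover, uniformly on $K$,
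$$\kappa^{-2}\delta^{-8}\sum_i\alpha_i\big(\mathcal N^{\Xi_\delta(\vartheta)}(\delta X_i)-f(\delta X_i)\big)^2\longrightarrow\Phi(\vartheta)\qquad(\delta\searrow0).$$
For small $\delta$ the set $K'=\Xi_\delta(K)$ is thus a trap for the risk of the probability measure with masses proportional to $\alpha_i$ at the points $\delta X_i\in I$.

This measure is a weak limit of probability measures whose densities are polynomials that are strictly positive on $\overline I$. The functions $(\mathcal N^\theta-f)^2$, $\theta\in K'$, form a compact subset of $C(\overline I,\mathbb R)$. So the corresponding risks converge uniformly on $K'$, and $K'$ is a trap for one of them. ∎

*Proof of Theorem 1.4.* Assume item 3 and let $\beta=1-p\in[0,n]$. There is $\tau_0\in(-1,0)$ such that $x^{p-1}$ is a positive multiple of $(1-\tau_0\iota(x))^{-\beta}$. This shows that $f/p\in\mathcal P_n$ if $\beta\in\{0,n\}$. For $0<\beta<n$ the same follows from Euler's formula
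$$(1-z)^{-\beta}=\frac{\Gamma(n)}{\Gamma(\beta)\Gamma(n-\beta)}\int_0^1s^{\beta-1}(1-s)^{n-\beta-1}(1-sz)^{-n}\,ds,\qquad|z|<1 .$$
So item 3 implies item 2. By Theorem 1.1, item 2 implies item 1.

If item 3 fails, then $|f'|^{-1/n}$ is a positive multiple of $x^\gamma$ with $\gamma=(1-p)/n\notin[0,1]$. Hence $\gamma(\gamma-1)>0$ and $2\gamma\notin\{0,1,2\}$, so Proposition 4.3 applies at every point of $I$. Thus item 1 fails and the last assertion of the theorem holds. ∎

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16 (2005), 531–547.

[2] G. Alessandrini. Critical points of solutions of elliptic equations in two variables. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* 14 (1987), 229–256.

[3] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[4] D. Braess. *Nonlinear Approximation Theory*. Springer, 1986.

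[5] P. Cheridito, A. Jentzen, and F. Rossmannek. Landscape analysis for shallow neural networks: complete classification of critical points for affine target functions. arXiv:2103.10922.

[6] H. Davenport and A. Schinzel. A combinatorial problem connected with differential equations. *Amer. J. Math.* 87 (1965), 684–694.

[7] T. Ding, D. Li, and R. Sun. Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.* 47 (2022).

[8] T. Do, A. Jentzen, and B. Kuckuck. On the gradient conjecture at infinity: Finite spherical length for gradient trajectories of definable potentials. arXiv:2610.29211.

[9] D. Gallon, A. Jentzen, and F. Lindner. Blow up phenomena for gradient descent optimization methods in the training of artificial neural networks. arXiv:2211.15641.

[10] S. Ibragimov, I. Mukhammadiev, and D. Salimova. Landscape analysis for shallow neural networks: Complete classification of critical points for cubic activation and affine target functions. arXiv:2607.15173.

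[11] A. T. Kalai, A. Moitra, and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC* 2010.

[12] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[13] J. Kranz, D. Gallon, S. Dereich, and A. Jentzen. SAD neural networks: Divergent gradient flows and asymptotic optimality via o-minimal structures. arXiv:2505.09572.

[14] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176 (2019), 311–337.

[15] L.-H. Lim, M. Michałek, and Y. Qi. Best $k$-layer neural network approximations. arXiv:1907.01507.

[16] K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR* 2020.

[17] P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.* 21 (2021), 375–444.

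[18] K. Schmüdgen. *The Moment Problem*. Springer, 2017.

[19] A. Weinstein. Generalized axially symmetric potential theory. *Bull. Amer. Math. Soc.* 59 (1953), 20–38.

[20] Divergence of learning dynamics and compactification on quiver moduli. Preprint, arXiv:2612.22491.
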